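Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# Geometric kernel confidence intervals for log-smooth densities, within and beyond the range of the data

Normal approximations for small bias kernel estimators are usually proved at a fixed point, and so say little about the tails. We study a geometric estimator with off-centre Gaussian kernels, assuming that the derivatives of the log-density of orders $2,\dots,s$ are bounded, with $s\ge2$ known. We prove Berry–Esseen bounds whose constants do not depend on the point. With data-driven smoothing, the intervals have asymptotically exact coverage and vanishing relative width along any sequence of points whose neighbourhoods of every fixed radius have diverging expected counts. For normal data this includes points beyond the sample maximum. At densities satisfying the derivative bound strictly, no uniformly valid interval shrinks on a larger range. When that bound is known, we find the optimal order of the width at these densities. In steep tails we also find the optimal constant, if the $s$th derivative of the log-density is uniformly continuous.

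**Keywords:** Berry–Esseen bound; Coverage rate; Extrapolation; Geometric density estimators; Optimal width.

**AMS Subject Classification:** Primary 62G07; secondary 62G15, 62E20.

## 1. Introduction

A confidence interval for a density has to cope with smoothing bias, and in the tails it also has to cope with a shortage of data. Di Marzio and Taylor [7] address the first difficulty with the geometric estimator $\hat f_M(x;h)=\hat f^2(x;h)/\hat f(x;2^{1/2}h)$, where $\hat f$ is the Gaussian kernel estimator. They favour it over its additive counterpart $\hat f_A$ because it stays positive, which matters in the tails. Their Theorem 4.1 gives asymptotic normality, centred at $f(x)$ when $nh^5\to0$. It concerns a fixed point and a non-random bandwidth, and gives no rate.

At a fixed point much more is known. Hall [10] expands the coverage of bootstrap intervals, and [6] treats empirical likelihood. Calonico, Cattaneo and Farrell [4] obtain Edgeworth expansions and coverage-optimal bandwidths for bias-corrected intervals. All three keep $f(x)$ fixed and positive. This restriction is substantial: for normal data, the estimators in [4] lose relative mean square consistency once the expected number of observations beyond $x$ is bounded (Proposition 5.1).

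Work on low densities has mostly concerned point estimation. Local likelihood [11, 14] is often recommended for the tails, and [18] study the tails of the log-concave maximum likelihood estimator. For Hölder densities, [16] obtain risk bounds which improve as $f(x)$ decreases, but these are smaller than $f(x)$ only when $nf(x)$ is polynomially large. In extreme value theory, [1] and [19] examine how far a parametric tail approximation can be extrapolated. The closest work to ours is that of Gaïffas [8], on regression at a point where the design density vanishes faster than any power. For smoothness at most one he finds logarithmic minimax rates, and he suggests moving the kernel away from the point, by an amount determined by the design density.

In this paper we extend the theorem of [7] for $\hat f_M$ to the whole range of points at which a log-smooth density admits intervals of vanishing relative width. Let $s$ be the smoothness of $\log f$, and put

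$$
a:=\frac{f'(x)}{f(x)},\qquad d_n:=\frac1{|a|}\log\left[1+|a|\{nf(x)\}^{-1/(2s+1)}\right], \tag{1}
$$

with $d_n:=\{nf(x)\}^{-1/(2s+1)}$ if $a=0$. Suppose that the derivatives of $\log f$ of orders $2,\dots,s$ are bounded by $B$. No bound is placed on $a$, and no lower bound on $f(x)$. We show that a single data-driven Studentized statistic is asymptotically normal whenever $d_n\to0$, even if $nf(x)\to0$.

We also show that, where the derivative bound is strict and $d_n\to0$, the best width of a uniformly valid interval for $\log f(x)$ has order $d_n^s$. If moreover $|a|d_n\to\infty$ and $(\log f)^{(s)}$ is uniformly continuous, the best width is asymptotic to

$$
\frac{2B}{s!}\left\{\frac1{|a|}\log\frac{|a|^{2s+1}}{nf(x)}\right\}^s ,
$$

in the sense made precise in Theorem 4.3. To our knowledge, neither the normal approximation on this range nor these optimal widths have been obtained before.

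Section 2 defines the estimators. Section 3 gives their bias and variance, and a smoothing rule. Section 4 contains the results on confidence intervals, Section 5 gives examples, and Section 6 concludes. We first fix the assumptions and notation.

Let $X_1,\dots,X_n$ be a random sample from the density $f$ of a r.v. $X$, and let

$$
\hat f(x;h):=\frac1{nh}\sum_{i=1}^nK\left(\frac{x-X_i}{h}\right), \tag{2}
$$

where $K$ is the standard normal density unless stated otherwise. Fix an integer $s\ge2$. The class $\mathcal F(s,B)$ consists of the positive densities on $\mathbb R$ for which $(\log f)^{(s-1)}$ is locally absolutely continuous and $|(\log f)^{(j)}|\le B$ almost everywhere, $2\le j\le s$.

The normal approximations need only a pointwise condition. For $f(x)>0$ write

$$
f(x+u)=f(x)e^{au}g(u).
$$

We say that $(f,x)\in\mathcal P(s,L)$ if

$$
|g(u)-1-Q(u)|\le L|u|^se^{Lu^2},\qquad u\in\mathbb R, \tag{3}
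$$

for some linear combination $Q$ of $u^2,\dots,u^{s-1}$ with coefficients in $[-L,L]$ (so $Q=0$ if $s=2$). By Lemma A, one value of $L$ serves for all $f\in\mathcal F(s,B)$ and all $x$. The same lemma shows that the assumptions of [7], with $f(x)>0$, imply (3) with $s=4$ and some $L$.

Unless stated otherwise, the positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $s$, on $L$ or $B$, and on the nodes $t_j$ and the number $A$ introduced below. They never depend on $n$, $f$, $x$ or the smoothing parameters. Finally, $Z$ is standard normal with distribution function $\Phi$, and $z_\alpha:=\Phi^{-1}(1-\alpha)$.

## 2. The estimators

Fix $k\ge2$ nodes $1=t_1<\dots<t_k$, for example $t_j=j$. The Lagrange weights $c_j:=\prod_{l\ne j}t_l/(t_l-t_j)$ satisfy

$$
\sum_jc_j=1,\qquad \sum_jc_jt_j^q=0,\quad 1\le q<k. \tag{4}
$$

For a bandwidth $h>0$ and a shift $\delta\in\mathbb R$, the shifted geometric estimator is

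$$
\hat f_S(x;h,\delta):=\prod_{j=1}^k\hat f_j^{\,c_j},\qquad \hat f_j:=\hat f(x+t_j\delta;\,t_j^{1/2}h).
$$

It equals $\hat f_M$ when $k=2$, $t_2=2$ and $\delta=0$. Without the shift, such products go back to Terrell and Scott [20]; see [13], and [12] for higher orders.

The reason for this form is the following. If $f$ were exactly exponential, $\log\mathbb E[\hat f(x+t\delta;t^{1/2}h)]$ would be linear in $t$, and extrapolation to $t=0$ would be exact however steep the slope. We may therefore move the kernels to where the data are, and pay only for the curvature of $\log f$.

Let $K_j$ be the $N(x+t_j\delta,t_jh^2)$ density, so that $\hat f_j=n^{-1}\sum_iK_j(X_i)$, and let $\mu_j:=\mathbb E[\hat f_j]$. The bias and variance of the linearization of $\log\hat f_S$ are

$$
b:=\sum_jc_j\log\mu_j-\log f(x),\qquad \sigma^2:=\frac1n\mathrm{VAR}\Big[\sum_jc_jK_j(X)/\mu_j\Big].
$$

We estimate the latter by

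$$
\hat\sigma^2:=\frac1{n^2}\sum_{i=1}^n\Big\{\sum_jc_jK_j(X_i)/\hat f_j-1\Big\}^2 .
$$

This cannot be negative, whereas [7] report that their variance estimate occasionally is, far in the tails.

## 3. Bandwidth selection

Put

$$
\rho:=h+|\delta|,\qquad m:=nhf(x)e^{a\delta},\qquad \beta:=\rho^s+\left(|\delta+ah^2|+h^2\right)^k .
$$

Here $m$ acts as the local sample size. A shift towards higher density increases it exponentially.

**Theorem 3.1:** *For each $A>0$ there is a constant $\rho_0>0$ with the following property. Assume that*

1. *$(f,x)\in\mathcal P(s,L)$;*
2. *$|a|h\le A$, $a\delta\ge-A$ and $\rho\le\rho_0$.*

*Then*

$$
|b|\le C\beta,\qquad c/m\le\sigma^2\le C/m .
$$

*In particular, $|b|\le C\rho^s$ when $k=s$. If $k=s$ and $f\in\mathcal F(s,B)$, there is a constant $C_1$ such that*

$$
|b|\le\bar b(h,\delta):=\frac{B\,t_1\cdots t_s}{s!}|\delta|^s+C_1\left(h\rho^{s-1}+\rho^{s+1}\right). \tag{5}
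$$

**Proof:** See Appendix C. □

### 3.1. A local moment rule

Let $N(r):=\#\{i:|X_i-x|\le r\}$. Choose a continuous, strictly increasing function $\omega$ from $(0,\infty)$ onto itself, and define

$$
\hat R:=\inf\{r>0:\ \omega(r)^2N(r)\ge1\}.
$$

Radii of this kind are used in regression by [8, 9]. We take $\hat\delta$ and $\hat h$ to be the mean and the standard deviation, with divisor $N(\hat R)$, of those $X_i-x$ which lie in $[-\hat R,\hat R]$.

Where $f$ is flat, this gives a bandwidth of order $\hat R$. In a steep tail the observations gather at one end of the window, so the rule gives a shift close to $\pm\hat R$ and a bandwidth of order $1/|a|$. The same sample is used for smoothing and for estimation.

## 4. Confidence interval estimation

Consider the Studentized statistics and the normal-based interval

$$
T:=\frac{\log\hat f_S-\log f(x)}{\hat\sigma},\qquad T_0:=T-\frac b{\hat\sigma},\qquad
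\mathcal I_N:=\left[\hat f_Se^{-z_{\alpha/2}\hat\sigma},\ \hat f_Se^{z_{\alpha/2}\hat\sigma}\right].
$$

If the bandwidth or $\hat\sigma$ is zero, we set $T=T_0=0$ and $\mathcal I_N=(0,\infty)$. We measure an interval $\mathcal I\subset[0,\infty)$ by its relative width $|\mathcal I|:=\log(\sup\mathcal I/\inf\mathcal I)$.

**Theorem 4.1:** *Under the assumptions of Theorem 3.1, for non-random $h,\delta$ and every $n$,*

$$
\sup_z|P(T_0\le z)-\Phi(z)|\le Cm^{-1/2},\qquad
\sup_z|P(T\le z)-\Phi(z)|\le C\left(m^{-1/2}+m^{1/2}\beta\right).
$$

**Proof:** See Appendix D. □

For $\hat f_M$ and $s=4$, the second bound is at most

$$
C\left[\{nhf(x)\}^{-1/2}+(1+a^2)\{nh^9f(x)\}^{1/2}\right].
$$

At a fixed point this gives the limit of [7], centred at $f(x)$, under $nh\to\infty$ and $nh^9\to0$. It also supplies a rate and allows the variance to be estimated. The main gain, however, is that $C$ is free of $x$. This uniformity survives data-driven smoothing.

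**Theorem 4.2:** *Let $(f,x)\in\mathcal P(s,L)$ and $k=s$. Use the rule of Section 3.1, with $\omega(r)/r^s$ non-increasing and at least 1. Then, for every $n$,*

$$
\sup_z|P(T\le z)-\Phi(z)|\le C\left\{\frac{d_n^s}{\omega(d_n)}+\omega(d_n)^{1/2}\right\},
$$

$$
P\left\{|\mathcal I_N|>Cz_{\alpha/2}\,\omega(d_n)\right\}\le C\omega(d_n)^{1/2}.
$$

*In particular, take $\omega(r)=r^s\log(e+1/r)$. Along every sequence $(f_n,x_n)\in\mathcal P(s,L)$ with $d_n\to0$, the coverage of $\mathcal I_N$ tends to $1-\alpha$ and $|\mathcal I_N|=O_p\{d_n^s\log(1/d_n)\}$.*

**Proof:** See Appendix F. □

This procedure uses $s$, but not $L$, $a$ or $f(x)$. By Lemma B, its range has a simple description:

$$
d_n\to0\iff nP(|X-x_n|\le r)\to\infty\ \text{ for every fixed } r>0. \tag{6}
$$

We now turn to optimality. Call an interval *honest* if it covers $f(x)$ with probability at least $1-\alpha$ for every $n$, every $x$ and every $f\in\mathcal F(s,B)$. When $B$ is known, we can allow for the worst bias, as in [2]. Take $k=s$ and $\omega(r)=r^s/\gamma$ with $\gamma\ge1$. Let $\mathcal I_H$ be the closed interval with endpoints

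$$
\hat f_S\exp\left[\pm\{z_{\alpha/4}\hat\sigma+\bar b(\hat h,\hat\delta)\}\right]
$$

if $\hat R\le r_0$ and $\hat h>0$, and let $\mathcal I_H=(0,\infty)$ otherwise. As in [3], we compare widths at each individual $f$.

**Theorem 4.3:** *Let $0<\alpha<1/2$ and $0<\varepsilon<1$, and put*

$$
W_n:=\frac{2B}{s!}\{(2s+1)d_n\}^s .
$$

*(a) The nodes, $\gamma$ and $r_0$ can be chosen, depending only on $s,B,\alpha,\varepsilon$, so that $\mathcal I_H$ is honest and the following holds. Along any sequence $f_n\in\mathcal F(s,B)$, $x_n\in\mathbb R$ with $d_n\to0$,*

$$
P(|\mathcal I_H|\le Cd_n^s)\to1,\qquad C=C(s,B,\alpha,\varepsilon).
$$

*If also $|a|d_n\to\infty$, then $P\{|\mathcal I_H|\le(1+\varepsilon)W_n\}\to1$.*

*(b) Let $\mathcal I$ be any honest interval, and let $f\in\mathcal F(s,B')$ with $B'<B$. For every $n$ and $x$,*

$$
P\{|\mathcal I|\ge c\min(d_n^s,1)\}\ge1-2\alpha-\varepsilon,\qquad c=c(s,B,B',\varepsilon).
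$$

*If $(\log f)^{(s)}$ is uniformly continuous, and $x_n$ is such that $d_n\to0$ and $|a|d_n\to\infty$, then*

$$
\liminf_{n\to\infty}P\{|\mathcal I|\ge(1-\varepsilon)W_n\}\ge1-2\alpha .
$$

**Proof:** See Appendix G. □

Thus, at the densities in (b), condition (6) is necessary and sufficient for an honest interval of vanishing relative width to exist. The width in Theorem 4.2 is within a factor $\log(1/d_n)$ of the optimal order. When $|a|d_n\to\infty$, definition (1) gives $(2s+1)d_n\sim|a|^{-1}\log[|a|^{2s+1}/\{nf(x)\}]$, which yields the formula in the Introduction.

## 5. Examples

### 5.1. Some standard models

The logistic and Student $t$ densities belong to $\mathcal F(s,B)$ for every $s$ and suitable $B$. Their slopes $a$ are bounded. Hence (6) reduces to $nf(x_n)\to\infty$, and the optimal order is $\{nf(x_n)\}^{-s/(2s+1)}$.

Finite normal mixtures also belong to these classes. Indeed, one component dominates in each tail, and the ratios of the others to it vanish there together with all their derivatives. So every model in the simulations of [7] is covered.

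For the standard normal, $a=-x$, and (6) holds exactly when $|x_n|\le(2\log n)^{1/2}+o(1)$. At $x_n=(2\log n)^{1/2}$ the whole sample lies below $x_n$ with probability tending to one. Nevertheless $\mathcal I_N$ has limiting coverage $1-\alpha$ and vanishing relative width. For $B>1$ the optimal width there is

$$
W_n\sim\frac{2B}{s!}\left\{\frac{(s+1/2)\log\log n}{(2\log n)^{1/2}}\right\}^s .
$$

At $x_n=(2\log n)^{1/2}+(\log n)^{-1/4}$, the expected number of larger observations is $\exp[-\{2^{1/2}+o(1)\}(\log n)^{1/4}]$, and still $W_n\sim(2B/s!)(\log n)^{-s/4}\to0$.

### 5.2. Additive estimators

The additive estimator $\hat f_A$ of [7] has the form (2) with a symmetric kernel. So do the usual higher-order kernel estimators, and the bias-corrected estimator of [4] with a fixed bandwidth ratio. None of them is relatively mean square consistent at the two points just considered.

**Proposition 5.1:** *Let $f$ be standard normal, and let $K$ in (2) be bounded, symmetric and integrable, with integral one. There is $c_K>0$ such that, for all $x\ge1$ and $0<h\le1$,*

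$$
\mathbb E\left[\left\{\frac{\hat f(x;h)}{f(x)}-1\right\}^2\right]\ge\min\left[1,\ \frac{c_K}{n\{1-\Phi(x)\}}-\frac4n\right].
$$

**Proof:** By symmetry and $\cosh y\ge|y|$,

$$
\mathbb E\left[h^{-2}K^2\left(\frac{x-X}h\right)\right]=\frac{f(x)}h\int K^2(u)\cosh(xhu)e^{-h^2u^2/2}du\ge2c_Kxf(x),
$$

where $2c_K:=\int|u|K^2(u)e^{-u^2/2}du$. If the relative mean squared error is below 1, then $|\mathbb E[\hat f]|\le2f(x)$. Hence $\mathrm{VAR}[\hat f]/f^2(x)\ge2c_Kx/\{nf(x)\}-4/n$. Finally, $1-\Phi(x)\ge f(x)/(2x)$ for $x\ge1$. □

## 6. Concluding remarks

At a fixed point, additive and multiplicative bias corrections have the same asymptotic variance and the same order of bias. In a steep tail they behave differently. The multiplicative form removes the slope of $\log f$ exactly, and this allows the kernels to be shifted far enough to reach the whole range (6).

The results have limitations. The smoothness $s$ is taken as known, and the intervals are pointwise. We have not optimized the coverage error, for which the fixed-point expansions of [4] are finer than Theorem 4.2. The constants $C_1$, $\gamma$ and $r_0$ in $\mathcal I_H$ have not been evaluated, although $\mathcal I_N$ needs none of them. For normal data the optimal rates beyond the sample maximum are slow, and we have not studied small-sample performance. Simultaneous bands and multivariate densities are natural next steps.

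## Appendix A. Lemma A

*(i) If $f$ is bounded, $f(x)>0$ and $f^{(s)}(x)$ exists, then $(f,x)\in\mathcal P(s,L)$ for some $L$. There is $L=L(s,B)\ge B$ such that $(f,x)\in\mathcal P(s,L)$ for all $f\in\mathcal F(s,B)$ and all $x$.*

*There is also $u_0=u_0(s,L)\in(0,1]$ such that the following hold for $(f,x)\in\mathcal P(s,L)$.*

*(ii) We have $1/2\le g\le2$ on $[-u_0,u_0]$, and $f(x)e^{|a|u_0/2}\le4/u_0$.*

*(iii) Let $K_*$ be the $N(x+y,v^2)$ density, where $\rho_*:=|y|+v+|a|v^2\le u_0$, and put $U:=y+av^2+vZ$. Then*

$$
\mathbb E[K_*(X)]=f(x)e^{ay+a^2v^2/2}\,\mathbb E[g(U)],\qquad \mathbb E[g(U)]=1+O(\rho_*^2),
$$

*and $\mathbb E[|U|^qe^{2LU^2}]\le C\rho_*^q$ for $0\le q\le s+1$.*

**Proof:** In the first case of (i), Taylor's theorem gives (3) near zero, because $g(0)=1$ and $g'(0)=0$. The bound $g(u)\le e^{|au|}\sup f/f(x)$ gives it elsewhere.

In the second case, $|\log g(u)|\le Bu^2/2$, $|(\log g)'(u)|\le B|u|$, and the remaining derivatives of $\log g$ up to order $s$ are bounded by $B$. Hence $|g^{(j)}(u)|\le C(1+|u|)^se^{Bu^2/2}$ for $j\le s$, and Taylor's formula gives (3).

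Condition (3) implies $|g(u)-1|\le Cu^2e^{2Lu^2}$, which proves the first part of (ii). For the second, integrate $f(x+u)$ over $u_0/2\le|u|\le u_0$ on the side where $au\ge0$. This gives $1\ge(u_0/4)f(x)e^{|a|u_0/2}$.

The identity in (iii) follows by completing the square. The moment bound follows from $|U|\le\rho_*(1+|Z|)$ when $u_0$ is small. With $q=2$ it gives the estimate of $\mathbb E[g(U)]$. □

## Appendix B. Lemma B

*Let $(f,x)\in\mathcal P(s,L)$ and $p(r):=P(|X-x|\le r)$.*

*(i) If $0<D\le d_n$, then $nf(x)D^{2s+1}e^{|a|D}\le1$.*

*(ii) If $M\ge4s+2$ and $r=Md_n\le u_0$, then $r^{2s}np(r)\ge M^{2s+1}/2$.*

*(iii) If $d_n\to0$, $|a|d_n\to\infty$ and $r=(2s+1)d_n$, then $r^{2s}np(r)\to\infty$.*

*(iv) The equivalence (6) holds for sequences in $\mathcal P(s,L)$.*

**Proof:** Put $y:=|a|d_n$, and read the formulae by continuity if $a=0$. By (1),

$$
nf(x)d_n^{2s+1}=\{y/(e^y-1)\}^{2s+1}. \tag{B1}
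$$

Since $e^y-1\ge ye^{y/2}$, this is at most $e^{-y}$. That proves (i) for $D=d_n$, and smaller $D$ follow by monotonicity.

For $r=Md_n\le u_0$, Lemma A(ii) gives $p(r)\ge f(x)\sinh(|a|r)/|a|$. Therefore

$$
r^{2s}np(r)\ge\frac{(My)^{2s}\sinh(My)}{(e^y-1)^{2s+1}} .
$$

This proves (iii). It also proves (ii), on using $\sinh t\ge te^{t/2}/2$ and $e^y-1\le ye^y$.

If $d_n\to0$, then $np\{(4s+2)d_n\}\to\infty$ by (ii). Conversely, suppose that $d_n\ge r$ along a subsequence, for some $r\in(0,u_0]$. On that subsequence (i) gives $np(r)\le4nf(x)re^{|a|r}\le4r^{-2s}$. □

## Appendix C. Proof of Theorem 3.1

Put $\lambda:=a\delta+a^2h^2/2$, $\tau:=\delta+ah^2$ and $Z_j:=t_j\tau+t_j^{1/2}hZ$. We have $|\tau-\delta|\le Ah$, so $|\tau|\le C\rho$. For small $\rho_0$, Lemma A(iii) gives

$$
\mu_j=f(x)e^{t_j\lambda}G_j,\qquad G_j:=\mathbb E[g(Z_j)]=1+O(\rho^2). \tag{C1}
$$

By (4), $b=\sum_jc_j\log G_j$.

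*Bias.* Give the monomial $y^it^l$ the weight $i+2l$. At $(y,t)=(t_j\tau,t_jh^2)$, a monomial of weight $q$ is $O(\rho^q)$. The polynomial $\Pi(y,t):=\mathbb E[Q(y+t^{1/2}Z)]$ has bounded coefficients, and its monomials have weight at least 2. By (3) and Lemma A(iii), $G_j=1+\Pi(t_j\tau,t_jh^2)+O(\rho^s)$. Expanding the logarithm,

$$
\log G_j=\sum_{2\le i+2l<s}e_{il}\,\tau^ih^{2l}\,t_j^{i+l}+O(\rho^s),
$$

with bounded coefficients $e_{il}$ that do not depend on $j$. By (4), the terms with $i+l<k$ cancel in $b$. Each remaining term is $O\{(|\tau|+h^2)^k\}$. Hence $|b|\le C\beta$.

*The bound (5).* Write $\log g=P_0+\Gamma$, where $P_0$ is the Taylor polynomial of degree $s-1$ at zero. Then $P_0$ has no constant or linear term, $|\Gamma^{(s)}|\le B$, $|\Gamma'(u)|\le B|u|^{s-1}$ and $|\Gamma(u)|\le B|u|^s$. Let $1+\tilde Q$ be the Taylor polynomial of $e^{P_0}$ of degree $s$. Considering $|u|\le1$ and $|u|>1$ separately,

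$$
g(u)=1+\tilde Q(u)+\Gamma(u)+O\left(|u|^{s+1}e^{Bu^2}\right).
$$

The preceding expansion, carried to weight $s$ with $\tilde Q$ in place of $Q$, gives

$$
\log G_j=\sum_{2\le i+2l\le s}\tilde e_{il}\,\tau^ih^{2l}\,t_j^{i+l}+\mathbb E[\Gamma(Z_j)]+O(\rho^{s+1}).
$$

As $k=s$, all monomials cancel in $b$ except possibly that with $(i,l)=(s,0)$. Its coefficient is that of $y^s$ in $\log\{1+\tilde Q(y)\}=P_0(y)+O(|y|^{s+1})$, which is zero.

The bound on $\Gamma'$ gives $\mathbb E[\Gamma(Z_j)]=\Gamma(t_j\delta)+O(h\rho^{s-1})$. Now $\sum_jc_j\Gamma(t_j\delta)$ is the value at zero of the polynomial interpolating $t\mapsto\Gamma(t\delta)$ at $t_1,\dots,t_s$. Since $\Gamma(0)=0$, the interpolation remainder formula bounds its modulus by $B|\delta|^st_1\cdots t_s/s!$. This proves (5).

*Variance.* Let $\psi:=\sum_jc_jK_j/\mu_j$, so that $n\sigma^2=\mathbb E[\psi^2(X)]-1$. We compare $\mathbb E[\psi^2(X)]$ with

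$$
J:=\int\Big\{\sum_j\frac{c_jK_j(x+u)}{f(x)e^{t_j\lambda}}\Big\}^2f(x)e^{au}\,du .
$$

Each product $K_jK_l$ is a multiple of a normal density with mean $x+O(\rho)$ and variance of order $h^2$. By Lemma A(iii) and (C1), the $(j,l)$ term of $\mathbb E[\psi^2(X)]$ is $1+O(\rho^2)$ times that of $J$. Since $t_j\ge1$ and $a\delta\ge-A$,

$$
\frac{\sup K_j}{f(x)e^{t_j\lambda}}\le\frac{Cn}m, \tag{C2}
$$

so each term of $J$ is $O(n/m)$. Also $m/n=hf(x)e^{a\delta}\le Ch$ by Lemma A(ii). Consequently

$$
m\sigma^2=mJ/n+O(\rho),\qquad mJ/n\le C .
$$

It remains to bound $J$ from below. Plancherel's identity gives

$$
J=\frac1{2\pi f(x)}\int\Big|\sum_jc_je^{t_j\zeta(z)}\Big|^2dz,\qquad
\zeta(z):=\left(\frac a2+\mathrm iz\right)\delta+\left(\frac a2+\mathrm iz\right)^2\frac{h^2}2-\lambda .
$$

Here $\operatorname{Re}\zeta(z)=-a\delta/2-3a^2h^2/8-z^2h^2/2\le A/2-z^2h^2/2$. For $|z|h$ larger than a constant, the term $j=1$ dominates, and the sum has modulus at least $|c_1|e^{\operatorname{Re}\zeta(z)}/2$. Integrating over these $z$ gives $J\ge ce^{-a\delta}/\{hf(x)\}=cn/m$. Reducing $\rho_0$ completes the proof. □

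For $\hat f_M$ at a fixed point, as $h\to0$, the same formula gives $m\sigma^2\to\{2-4/6^{1/2}+8^{-1/2}\}\pi^{-1/2}\approx0.72\,\pi^{-1/2}$, in agreement with [7].

## Appendix D. Proof of Theorem 4.1

We use the following consequence of Theorem 2.1 of Chen and Shao [5]; see [17] for its application to smooth functions of means. Let $S=\sum_iS_i$, where $S_i$ is a centred function of $X_i$ and $\mathbb E[S^2]=1$. Let $\Delta$ be a function of the sample, and $\Delta_i$ a function of the sample without $X_i$. Then

$$
\sup_z|P(S+\Delta\le z)-\Phi(z)|\le6.1\sum_i\mathbb E|S_i|^3+\mathbb E|S\Delta|+\sum_i\mathbb E|S_i(\Delta-\Delta_i)| . \tag{D1}
$$

We may assume $m\ge1$. Put $\xi_j:=K_j/(n\mu_j)$ and

$$
U_j:=\sum_i\xi_j(X_i),\qquad U_{jl}:=m\sum_i\xi_j(X_i)\xi_l(X_i).
$$

Then

$$
T_0=\frac{m^{1/2}\sum_jc_j\log U_j}{(m\hat\sigma^2)^{1/2}},\qquad
m\hat\sigma^2=\sum_{j,l}\frac{c_jc_lU_{jl}}{U_jU_l}-\frac mn . \tag{D2}
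$$

By (C1) and (C2), $0\le\xi_j\le C/m$. Also $\mathbb E[U_j]=1$ and $\mathbb E[U_{jl}]\le C$. Let $Y=\sum_iY_i$ be the vector of all the $U_j$ and $U_{jl}$, centred at their means, where $Y_i$ is the centred contribution of $X_i$. We obtain

$$
|Y_i|\le C/m,\qquad \mathbb E|Y|^2=\sum_i\mathbb E|Y_i|^2\le C/m,\qquad \mathbb E|Y|^4\le C/m^2 .
$$

Formula (D2) expresses $T_0$ as $m^{1/2}H(Y)$, with $H(0)=0$. At $Y=0$, the expression for $m\hat\sigma^2$ equals $m\sigma^2\asymp1$. So there is a constant $\eta>0$ such that, on $|y|\le2\eta$, this expression is bounded away from zero and $H$ has bounded first and second derivatives. The linear term

$$
S:=m^{1/2}\nabla H(0)\cdot Y=\sigma^{-1}\sum_jc_j(U_j-1)
$$

has variance one, and its summands satisfy $|S_i|\le Cm^{1/2}|Y_i|$.

Multiply $H(y)-\nabla H(0)\cdot y$ by a smooth cut-off equal to 1 on $|y|\le\eta$ and to 0 on $|y|\ge2\eta$. The resulting function $H_1$ satisfies $|H_1(y)|\le C|y|^2$ and $|\nabla H_1(y)|\le C|y|$ everywhere. Take $\Delta:=m^{1/2}H_1(Y)$ and $\Delta_i:=m^{1/2}H_1(Y-Y_i)$. Then

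$$
\sum_i\mathbb E|S_i|^3\le Cm^{-1/2},\qquad \mathbb E|S\Delta|\le Cm^{1/2}(\mathbb E|Y|^4)^{1/2}\le Cm^{-1/2}.
$$

By the independence of $Y_i$ and $Y-Y_i$,

$$
\sum_i\mathbb E|S_i(\Delta-\Delta_i)|\le Cm\sum_i\mathbb E\left[|Y_i|^2(|Y-Y_i|+|Y_i|)\right]\le Cm^{-1/2}.
$$

The event $|Y|\le\eta$ has probability at least $1-C/m$. On it, $T_0=S+\Delta$ and $|T-T_0|\le Cm^{1/2}\beta$. Both assertions now follow from (D1) and the Lipschitz continuity of $\Phi$. □

## Appendix E. Lemma E

*Let $(f,x)\in\mathcal P(s,L)$, and use the rule of Section 3.1. Define $R$, $\nu$ and $w$ by*

$$
\omega(R)^2np(R)=1,\qquad \nu:=np(R),\qquad w:=\frac R{1+|a|R}.
$$

*There are constants $R_0,\nu_0$ such that, if $R\le R_0$ and $\nu\ge\nu_0$, then*

$$
\sup_z|P\{T_0(\hat h,\hat\delta)\le z\}-\Phi(z)|\le C\nu^{-1/4}.
$$

*Moreover, with probability at least $1-C\nu^{-1/4}$, the pair $(\hat h,\hat\delta)$ satisfies assumption 2 of Theorem 3.1 with an absolute constant $A$, and*

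$$
\hat R\le2R,\qquad \hat h\asymp w,\qquad |\hat\delta|\le R+Cw,\qquad \hat\sigma\asymp\nu^{-1/2}. \tag{E1}
$$

*None of the constants depends on $\omega$.*

**Proof:** The root $R$ exists and is unique, because $p$ is continuous, positive and non-decreasing on $(0,\infty)$. By reflection about $x$, assume $a\ge0$. Take $R_0\le u_0/2$, and put $\epsilon:=\nu^{-3/8}$, which is small when $\nu_0$ is large.

*Step 1: the population window.* Let $V:=(x+R-X)/w$ and $\Lambda:=2R/w=2+2aR$. The window $|X-x|\le R$ is the event $0\le V\le\Lambda$. On $[-1,\Lambda+1]$, the density of $V$ is within a factor 2 of $wf(x)e^{aR}e^{-awv}$. We have $aw<1$, and either $aw\ge1/2$ or $\Lambda\le4$. Hence $p(R)\asymp wf(x)e^{aR}$, and the density of $V$ divided by $p(R)$, say $\pi$, satisfies

$$
\pi(v)\le Ce^{-v/2}\ \text{ on }[-1,\Lambda+1],\qquad \pi(v)\ge c\ \text{ on }[-1,2], \tag{E2}
$$

with absolute constants.

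Conditionally on the window, $V$ therefore has a bounded fourth moment and a variance bounded away from zero. So the conditional standard deviation $h_0$ and mean $\delta_0$ of $X-x$ satisfy $h_0\asymp w$ and $0\le R-\delta_0\le Cw$.

For $\theta\in\Theta:=[-1/2,1/2]^2$, put $h=h_0(1+\theta_1)$ and $\delta=\delta_0+h_0\theta_2$. Uniformly on $\Theta$,

$$
ah\le C,\qquad a\delta\ge-C,\qquad \rho\le CR,\qquad m\asymp\nu,
$$

again with absolute constants. For small $R_0$, Theorems 3.1 and 4.1 thus apply throughout $\Theta$.

*Step 2: the empirical window.* By (E2), $np(R+\epsilon w)\ge(1+c\epsilon)\nu$ and $np(R-\epsilon w)\le(1-c\epsilon)\nu$. The corresponding counts have variance at most $C\nu$. By Chebyshev's inequality,

$$
N(R-\epsilon w)\le\nu\le N(R+\epsilon w)
$$

except with probability $C/(\epsilon^2\nu)=C\nu^{-1/4}$. Since $\omega$ is strictly increasing, these inequalities imply $|\hat R-R|\le\epsilon w$.

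For $q=0,1,2$, let $M_q(r):=\nu^{-1}\sum_iV_i^q\,I\{|X_i-x|\le r\}$, where $V_i:=(x+R-X_i)/w$. The mean of $M_q(R)$ is the $q$th conditional moment of $V$, and its variance is at most $C/\nu$. When $|\hat R-R|\le\epsilon w$,

$$
|M_q(\hat R)-M_q(R)|\le\nu^{-1}\sum_i|V_i|^q\,I\{|V_i|\le\epsilon\ \text{ or }\ |V_i-\Lambda|\le\epsilon\}.
$$

By (E2), the right side has mean at most $C\epsilon$ and variance at most $C\epsilon/\nu$. Thus $|M_q(\hat R)-\mathbb E[M_q(R)]|\le C\epsilon$ for $q=0,1,2$, except with probability $C\nu^{-1/4}$.

Now $\hat\delta=R-wM_1/M_0$ and $\hat h^2=w^2(M_2/M_0-M_1^2/M_0^2)$, evaluated at $\hat R$. On the same event, therefore, $(\hat h,\hat\delta)$ corresponds to a point $\hat\theta\in\Theta$ with $|\hat\theta|\le C\epsilon$.

*Step 3: replacing $\hat\theta$ by zero.* Define $\xi_j$, $U_j$, $U_{jl}$ and $Y$ as in Appendix D, as functions of $\theta$, with the fixed normalizer $\nu$ in place of $m$. Formula (D2) remains true with this replacement.

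A $\theta$-derivative of $K_j$ of order at most 3 is $K_j$ times a polynomial, with bounded coefficients, in the standardized argument. Its modulus is thus at most $C\tilde K_j$, where $\tilde K_j$ is the $N(x+t_j\delta,2t_jh^2)$ density. By Lemma A(iii), $\mathbb E[\tilde K_j(X)]\le C\mu_j$, so the corresponding derivatives of $\mu_j$ are $O(\mu_j)$.

Put $\tilde\xi_j:=\tilde K_j/(n\mu_j)$. Then $\tilde\xi_j\le C/\nu$ and $n\mathbb E[\tilde\xi_j(X)]\le C$, and all derivatives of $\xi_j$ and $\nu\xi_j\xi_l$ of orders $0$ to $3$ are $O(\tilde\xi_j)$. It follows that $\mathbb E[U_{jl}(\theta)]$ has a bounded gradient, and that $\mathbb E|\partial^\iota Y(\theta)|^2\le C/\nu$ for $|\iota|\le3$. The Sobolev embedding $H^3(\Theta)\subset C^1(\Theta)$ on the square gives

$$
\mathbb E\Big[\sup_\Theta(|Y|+|\nabla Y|)^2\Big]\le C\sum_{|\iota|\le3}\int_\Theta\mathbb E|\partial^\iota Y(\theta)|^2d\theta\le C/\nu .
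$$

Hence $\sup_\Theta(|Y|+|\nabla Y|)\le\epsilon$, except with probability $C\nu^{-1/4}$.

Suppose that this event and that of Step 2 both occur. At $\theta=0$ and at $\theta=\hat\theta$, we then have $\nu\hat\sigma^2(\theta)=\nu\sigma^2(0)+O(\epsilon)\asymp1$. This completes (E1). The sum $\sum_jc_j\log U_j(\theta)$ is $O(\epsilon)$ at both points, and its two values differ by $O(\epsilon|\hat\theta|)=O(\epsilon^2)$. By (D2),

$$
|T_0(\hat\theta)-T_0(0)|\le C\nu^{1/2}\epsilon^2=C\nu^{-1/4}.
$$

Applying Theorem 4.1 to $T_0(0)$ finishes the proof. □

## Appendix F. Proof of Theorem 4.2

We may assume that $\omega(d_n)$ is smaller than any given constant, since otherwise both bounds are trivial. As $d_n^s\le\omega(d_n)$, the radius $d_n$ is then small too.

Let $M=4s+2$. Lemma B(ii) and $\omega(r)\ge r^s$ give $R\le Md_n$. Both $\omega(r)$ and $r^s/\omega(r)$ are non-decreasing, so

$$
\nu^{-1/2}=\omega(R)\le\omega(Md_n)\le M^s\omega(d_n),\qquad
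\frac{R^s}{\omega(R)}\le\frac{(Md_n)^s}{\omega(Md_n)}\le\frac{M^sd_n^s}{\omega(d_n)} .
$$

In particular, Lemma E applies. On the event in that lemma, Theorem 3.1 gives $|b(\hat h,\hat\delta)|\le CR^s$. Hence

$$
|T-T_0|\le\frac{CR^s}{\omega(R)},\qquad |\mathcal I_N|=2z_{\alpha/2}\hat\sigma\le Cz_{\alpha/2}\,\omega(R).
$$

The exceptional probability and the normal approximation error of $T_0$ are both at most $C\nu^{-1/4}\le C\omega(d_n)^{1/2}$. This proves the two bounds, and the last assertion follows by substitution. □

## Appendix G. Proof of Theorem 4.3

*Part (a): coverage.* Fix the nodes and $\gamma\ge1$, so that $\nu=\gamma^2R^{-2s}$. Choose $r_0$ so small that, whenever $R\le r_0/\alpha$, Lemma E applies and its exceptional probability plus twice its normal approximation error is at most $\alpha/2$. For such $R$, the event in Lemma E and the event $|T_0|\le z_{\alpha/4}$ occur together with probability at least $1-\alpha$. By (5), they imply $f(x)\in\mathcal I_H$.

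If instead $R>r_0/\alpha$, Markov's inequality gives

$$
P(\hat R\le r_0)\le\omega(r_0)^2np(r_0)\le(r_0/R)^{2s}\le\alpha .
$$

Then $\mathcal I_H=(0,\infty)$ with probability at least $1-\alpha$. So $\mathcal I_H$ is honest.

*Part (a): width.* If $d_n\to0$, Lemma B(ii) gives $R\le(4s+2)\gamma d_n$ eventually. Hence $\nu\to\infty$, and (E1) gives $|\mathcal I_H|\le Cd_n^s$ with probability tending to one.

If also $|a|d_n\to\infty$, then $R\le(2s+1)d_n$ eventually, by Lemma B(iii), and $w\le1/|a|=o(d_n)$. By (E1) and (5), with probability tending to one,

$$
|\mathcal I_H|\le2\{(2s+1)d_n\}^s\left\{\frac{B\,t_1\cdots t_s}{s!}+\frac{Cz_{\alpha/4}}\gamma+o(1)\right\},
$$

where $C$ depends on the nodes but not on $\gamma$. Choose first the nodes, with $t_1\cdots t_s\le1+\varepsilon/3$. Then choose $\gamma$ with $Cz_{\alpha/4}/\gamma\le\varepsilon B/(3\,s!)$, and finally $r_0$ as above.

*Part (b): the alternatives.* We use the testing argument familiar from [15]. By reflection, assume $a\ge0$. Let $\phi_0$ be the Taylor polynomial of $(1-v)^s/s!$ at zero, of degree $s-1$. Let $\chi$ be smooth, equal to 1 on $[-1/2,0]$ and to 0 on $(-\infty,-1]$. For $M\ge1$ define

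$$
\phi(v):=\frac{(1-v)_+^s}{s!}\quad(v\ge0),\qquad \phi(v):=\phi_0(v)\chi(v/M)\quad(v<0).
$$

Then $\phi$ is supported in $[-M,1]$, $\phi^{(s-1)}$ is Lipschitz, and $|\phi(v)|\le C(1-v)_+^s$. By Leibniz's rule, $|\phi^{(s)}|\le C/M$ on $v<0$. Given $\eta\in(0,1]$, fix $M$ so that this last bound is at most $\eta$. From now on constants may depend on $\eta$.

For $|\theta|\le2B$ and $0<D\le u_0/(2M)$, set

$$
q_\theta(u):=\theta D^s\phi(u/D),\qquad f_\theta(x+u):=\frac{f(x+u)e^{q_\theta(u)}}{\mathbb E[e^{q_\theta(X-x)}]} .
$$

By Lemma A(ii), $f(x+u)\le C$ on the support of $q_\theta$. So the logarithm of the denominator is $O(|\theta|D^{s+1})$, and

$$
\log f_\theta(x)-\log f(x)=\frac{\theta D^s}{s!}\{1+O(D)\}. \tag{G1}
$$

The chi-square divergence of $f_\theta$ from $f$ is at most $C\,\mathbb E[q_\theta^2(X-x)]$. Let $\mathrm{TV}$ be the total variation distance between the two laws of the sample. The Kullback–Leibler divergence is at most the chi-square divergence, so Pinsker's inequality gives

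$$
\mathrm{TV}^2\le C\theta^2nf(x)\int_{-MD}^D(D-u)^{2s}e^{au}du\le C\theta^2nf(x)e^{aD}\min(D,1/a)^{2s+1}. \tag{G2}
$$

*Part (b): the order.* Take $\eta=1$ and $D=\min(d_n,d_0)$. Here $d_0\le u_0/(2M)$ is a constant small enough to make the factor in braces in (G1) at least $1/2$. The derivatives of $q_\theta$ of orders $2,\dots,s$ are $O(|\theta|)$. By (G2) and Lemma B(i), so is $\mathrm{TV}$.

A small constant $\theta>0$ therefore gives $f_\theta\in\mathcal F(s,B)$ and $\mathrm{TV}\le\varepsilon$. Under $f$, an honest interval contains both $f(x)$ and $f_\theta(x)$ with probability at least $1-2\alpha-\varepsilon$. By (G1), its relative width is then at least $\theta D^s/(2\,s!)$.

*Part (b): the constant.* Take $\eta\le(B-B')/(2B)$ and $D=(1-\eta)(2s+1)d_n$. Define $\theta_\pm$ by

$$
(-1)^s\theta_\pm=-(\log f)^{(s)}(x_n)\pm(1-\eta)B .
$$

For $0<u<D$, uniform continuity gives $|(\log f_{\theta_\pm})^{(s)}(x_n+u)|\le(1-\eta)B+o(1)$. For almost all other $u$, this derivative has modulus at most $B'+2B\eta\le B$. The derivatives of orders $2,\dots,s-1$ are bounded by $B'+O(D)$. So $f_{\theta_\pm}\in\mathcal F(s,B)$ for large $n$.

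With $y=ad_n\to\infty$, (B1) and (G2) give

$$
\mathrm{TV}^2\le C\,\frac{e^{(1-\eta)(2s+1)y}}{(e^y-1)^{2s+1}}\to0 .
$$

Under $f$, an honest interval thus contains both $f_{\theta_+}(x_n)$ and $f_{\theta_-}(x_n)$ with probability at least $1-2\alpha-o(1)$. Since $|\theta_+-\theta_-|=2(1-\eta)B$, (G1) shows that its relative width is then at least $\{(1-\eta)^{s+1}+o(1)\}W_n$. It remains to choose $\eta$ with $(1-\eta)^{s+1}>1-\varepsilon$. □
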